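\documentclass{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\DIV}{div}

\title{Identification of the order of a fractional diffusion in an unknown medium: nonuniqueness and sharp thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether one solution of $(-\DIV(A\nabla))^s u=f$, with homogeneous Dirichlet conditions and a known source, determines the order $s\in(0,1]$ when the symmetric, bounded and uniformly elliptic coefficient $A$ is unknown. For a constant source, a $C^2$ domain and a true coefficient that is H\"older continuous near the boundary, it does so if and only if $s\le 1/2$. If $s>1/2$, every order in $(1/2,1]$, classical diffusion included, reproduces the solution exactly in a suitable medium. Roughness of the source moves this threshold. On a Lipschitz domain, a generic source in $C^{0,\gamma}$, $0<\gamma<1$, determines every order $s<1-\gamma/2$ in every medium, and a generic continuous source determines all orders. The value $1-\gamma/2$ is sharp: under the smoothness assumptions above, each larger order is left undetermined by a nonempty open set of sources. For sources of Weierstrass type, and under a priori bounds, we also obtain logarithmic stability below the threshold.
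\end{abstract}

\begin{keywords}
identification problems, fractional diffusion, unknown medium, measurable coefficients, nonuniqueness, stability.
\end{keywords}

\begin{AMS}
35R11, 35R30, 35J25, 35K08, 49N45.
\end{AMS}

\section{Introduction}
\label{sec:intro}

The exponent of a fractional diffusion model is seldom known in advance and must be fitted to data. Sprekels and Valdinoci \cite{SV} posed this task as a control problem for an evolution equation. Antil, Ot\'arola and Salgado \cite{AOS} treated the stationary case and analyzed a numerical method for it. In both works the operator whose power is taken is known, but \cite[section 1]{AOS} suggests optimizing over the diffusion coefficient as well. For this to be meaningful, the data must be able to tell a change of order from a change of medium. Our purpose is to find out when they can.

Let $\Omega\subset\R^n$, $n\ge1$, be a bounded Lipschitz domain. We denote by $\M(\lambda,\Lambda)$ the set of measurable symmetric matrix fields with $\lambda I\le A\le\Lambda I$ in $\Omega$, and by $\M$ the union of these sets over $0<\lambda\le\Lambda$. Its elements are called \emph{media}. Let $L_A=-\DIV(A\nabla\cdot)$, with homogeneous Dirichlet conditions. For a source $f$ and $s\in(0,1]$, the state $u=\Sm(s,A)$ solves
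\begin{equation}
\label{eq:state}
L_A^s u=f \quad\text{in }\Omega,
\end{equation}
where the power is the spectral one. The problem of \cite{AOS} is to minimize, for fixed $A$,
\begin{equation}
\label{eq:J}
J(s,u)=\tfrac12\|u-u_d\|_{L^2(\Omega)}^2+\varphi(s),\qquad s\in(a,b),
\end{equation}
subject to \eqref{eq:state}. Here $u_d$ is the observation and $\varphi$ is a convex barrier. We shall study the set of orders that are compatible with an exact observation when the medium is free:
\[
\Sigma_f(s,A)=\{t\in(0,1]:\ \Sm(t,B)=\Sm(s,A)\text{ for some }B\in\M\}.
\]
The order is \emph{identified} if $\Sigma_f(s,A)=\{s\}$.

Our main result, Theorem~\ref{thm:change}, constructs media that compensate exactly for a change of order. Suppose that $\partial\Omega$ is $C^2$ and $A$ is H\"older continuous near $\partial\Omega$. For the source $f=1$, this construction and a boundary estimate give
\begin{equation}
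\label{eq:dichotomy}
\Sigma_1(s,A)=\{s\}\quad\text{if } s\le\tfrac12,\qquad
\Sigma_1(s,A)=(\tfrac12,1]\quad\text{if } s>\tfrac12.
\end{equation}
The competing medium is $A$ times a scalar function, so it is isotropic if $A$ is. In particular, if $a\ge1/2$, then minimizing \eqref{eq:J} over both $s$ and $A\in\M$ selects a minimizer of $\varphi$, whatever the observation.

The remedy is a rough source. Let $0<\gamma<1$. We prove the following.
\begin{itemize}
\item On any Lipschitz domain, the sources in a residual subset of $C^{0,\gamma}(\bar\Omega)$ identify every $s<1-\gamma/2$ in every medium. Those in a residual subset of $C(\bar\Omega)$ identify every $s\in(0,1]$. The order can be read off from $u$ near a point where $|u|$ is largest (Proposition~\ref{prop:generic} and Theorem~\ref{thm:peak}).
\item Under the smoothness assumptions for \eqref{eq:dichotomy}, an order $s>1-\gamma/2$ is identified by no source in some $C^{0,\gamma}$ neighborhood of $f=1$. Moreover, every strictly positive H\"older source fails for all orders close to $1$ (Corollary~\ref{cor:sources}).
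\end{itemize}
We do not settle the borderline case $s=1-\gamma/2$, and we do not claim that every source in $C^{0,\gamma}(\bar\Omega)$ fails above it. The smoothness of $\partial\Omega$ cannot be dropped from \eqref{eq:dichotomy}. For a constant source on the unit square, the setting of \cite[Example 3]{AOS}, we show that $\Sigma_1(s,I)=[s,1]$ for $1/2<s<1$.

The closest earlier work is that of Garc\'ia Trillos and Sanz-Alonso \cite{GS}. They prove that the Bayesian problem of inferring $(s,A)$ in the Neumann version of \eqref{eq:state} is well posed, which leaves identifiability aside. For a known operator, spatial orders are recovered from a time trace in \cite{Y1} and from one exterior measurement in \cite{LL}. The order of a fractional \emph{time} derivative can be recovered in an unknown medium \cite{JK,Y2}, by means of asymptotics in time that a steady state does not offer. For $s=1$ and scalar coefficients, the recovery of the medium is studied in \cite{BCDPW,Richter}. One degenerate obstruction is evident: if $f$ is an eigenfunction of $L_A$, a constant multiple of $A$ absorbs any change of order; compare \cite[section 3.5]{TK}. To our knowledge, nonuniqueness for open sets of sources and the thresholds above are new.

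The paper proceeds as follows. Section~\ref{sec:prelim} collects heat kernel estimates. In section~\ref{sec:non} we construct the compensating media, by combining Richter's method of characteristics \cite{Richter} with a fixed point argument. Section~\ref{sec:id} contains the identification and stability results, and section~\ref{sec:ex} two examples.

\section{Notation and preliminaries}
\label{sec:prelim}

We write $X\lesssim Y$ for an inequality up to a constant factor, and $X\approx Y$ if $X\lesssim Y\lesssim X$. The open ball with center $x$ and radius $r$ is $D(x,r)$. We set $d(x)=\operatorname{dist}(x,\partial\Omega)$ and $\Omega_r=\{x\in\Omega:d(x)<r\}$, so that $|\Omega_r|\approx r$ for $r\le1$. The seminorm of $C^{0,\gamma}(\bar\Omega)$ is $[\,\cdot\,]_\gamma$, and $C^{0,0}(\bar\Omega)$ means $C(\bar\Omega)$.

\subsection{The heat semigroup}
Let $A\in\M(\lambda,\Lambda)$ and $P_\tau=e^{-\tau L_A}$. We shall use the formulas
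\begin{equation}
\label{eq:subord}
L_A^{-s}=\frac1{\Gamma(s)}\int_0^\infty \tau^{s-1}P_\tau\diff\tau,\qquad
z^\beta=c_\beta\int_0^\infty\frac{1-e^{-\tau z}}{\tau^{1+\beta}}\diff\tau,
\end{equation}
where $z>0$, $0<\beta<1$ and $c_\beta=\beta/\Gamma(1-\beta)\le\beta$.

Let $p_\tau$ be the kernel of $P_\tau$. Extend $A$ by $\lambda I$, and let $\tilde P_\tau$ and $\tilde p_\tau$ be the corresponding semigroup and kernel on $\R^n$. Both kernels are symmetric, $\tilde P_\tau1=1$, and
\begin{equation}
\label{eq:gauss}
0\le p_\tau(x,y)\le\tilde p_\tau(x,y)\le C_n(\lambda\tau)^{-n/2}\exp\Big(-\frac{|x-y|^2}{8\Lambda\tau}\Big),
\end{equation}
where $C_n$ depends only on $n$. This is \cite[Corollary 3.2.8]{Davies}, whose constant does not involve $\Lambda$, after rescaling time so that $\lambda=1$.

The constants in the next two facts depend on $\Omega$, $\lambda$ and $\Lambda$. By \cite{Aronson}, we have $\tilde p_\tau(x,y)\gtrsim\tau^{-n/2}$ for $|x-y|\le2\sqrt\tau$. Integrating over the complement of the Lipschitz domain $\Omega$ gives
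\begin{equation}
\label{eq:loss}
1-P_\tau1(x)\ge c>0\qquad\text{if } d(x)\le\sqrt\tau\le1.
\end{equation}
By the De Giorgi--Nash theory \cite[Chapter III]{LSU}, if $g$ is bounded then $P_\tau g$ vanishes on $\partial\Omega$ and, for all small $\nu>0$,
\begin{equation}
\label{eq:nash}
\|P_\tau g\|_{C^{0,\nu}(\bar\Omega)}\lesssim\tau^{-\nu/2}e^{-c\tau}\|g\|_{L^\infty(\Omega)}.
\end{equation}
Thus, for a bounded source, the states with $s\ge s_0>0$ and $A\in\M(\lambda,\Lambda)$ vanish on $\partial\Omega$ and are bounded in some $C^{0,\nu}(\bar\Omega)$.

We need a version of Nash's moment bound in which the contrast enters only through a logarithm. Set $\Lambda_*=\Lambda\log(e\Lambda/\lambda)$.

\begin{lemma}[moments]
\label{lem:moments}
There is $C$, depending only on $n$, such that for $\tau>0$ and $0\le q\le2$,
\begin{align}
\label{eq:moment}
\int_{\R^n}\tilde p_\tau(x,y)|x-y|^q\diff y&\le(C\Lambda_*\tau)^{q/2}, && x\in\R^n,\\
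\label{eq:exit}
0\le1-P_\tau1(x)&\le C\Lambda_*\tau\, d(x)^{-2}, && x\in\Omega.
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:gauss}, $\int\tilde p_\tau(x,y)\exp(|x-y|^2/(16\Lambda\tau))\diff y\le C(\Lambda/\lambda)^{n/2}$. Jensen's inequality gives \eqref{eq:moment} for $q=2$, and then for $q<2$.

Fix $x\in\Omega$ and let $g(y)=(1-|y-x|^2/d(x)^2)_+^2$. We have $1-g(y)\le2|y-x|^2/d(x)^2$ and, for each $z\in\partial\Omega$, $g(y)\le4|y-z|^2/d(x)^2$. By \eqref{eq:moment}, both $1-\tilde P_\tau g(x)$ and $\tilde P_\xi g(z)$, for $\xi\le\tau$, are at most $C\Lambda_*\tau/d(x)^2$. The function $\tilde P_\xi g-P_\xi g$ solves the heat equation in $\Omega$ with zero initial datum, so it obeys the same bound by the maximum principle. Since $P_\tau1\ge P_\tau g$, this proves \eqref{eq:exit}.
\end{proof}

For $f\in C^{0,\gamma}(\bar\Omega)$, $0\le\gamma\le1$, we shall often write
\begin{equation}
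\label{eq:split}
f(x)-P_\tau f(x)=f(x)(1-P_\tau1(x))+\int_\Omega p_\tau(x,y)(f(x)-f(y))\diff y.
\end{equation}
By Lemma~\ref{lem:moments} it follows that, uniformly for $A\in\M(\lambda,\Lambda)$,
\begin{equation}
\label{eq:approx}
|f-P_\tau f|\lesssim\min\{1,\tau^{\gamma/2}\}\quad\text{on compact subsets of }\Omega.
\end{equation}

\section{Orders that cannot be identified}
\label{sec:non}

We write $L_B^tu=f$ as $L_Bu=L_B^{1-t}f$ and regard it, for given $u$, as an equation for $B$. Its left hand side is linear in $B$. We shall see that the right hand side depends on $B$ compactly and grows sublinearly.

\subsection{A fixed point problem for the medium}
Let $\gamma\in(0,1]$, $f\in C^{0,\gamma}(\bar\Omega)$, $t\in(1-\gamma/2,1]$ and $\beta=1-t$. With $P_\tau=e^{-\tau L_B}$, define
\[
K_t(B)(x)=c_\beta\int_0^\infty\frac{f(x)-P_\tau f(x)}{\tau^{1+\beta}}\diff\tau\quad(t<1),\qquad K_1(B)=f.
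\]
The variation of the source is measured by
\[
\eta_t(f)=\frac{1-t}{2t+\gamma-2}\,[f]_\gamma.
\]

\begin{lemma}[local reformulation]
\label{lem:K}
Let $B\in\M(\lambda,\Lambda)$.
\begin{enumerate}
\item[\rm(i)] We have $K_t(B)=fk+R$, where
\[
c\lambda^\beta\le k\le C\Lambda_*^\beta d^{-2\beta},\qquad |R|\le C'\eta_t(f).
\]
Here $c,C>0$ depend only on $\Omega$, and $C'$ only on $\Omega$, $\lambda$ and $\Lambda$.
\item[\rm(ii)] On each compact set $Q\subset\Omega$, the functions $K_t(B)$, $B\in\M(\lambda,\Lambda)$, are equicontinuous. The map $B\mapsto K_t(B)$ is continuous from the $L^\infty$ norm to $L^2(Q)$.
\item[\rm(iii)] $\Sm(t,B)$ is the unique solution in $H_0^1(\Omega)$ of $-\DIV(B\nabla u)=K_t(B)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The case $t=1$ is trivial, so let $0<\beta<\gamma/2$. Let $fk$ and $R$ be the contributions of the two terms in \eqref{eq:split}. With $Z=C\Lambda_*d^{-2}$, estimate \eqref{eq:exit} gives
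\[
k\le c_\beta\int_0^\infty\min\{1,Z\tau\}\tau^{-1-\beta}\diff\tau=\frac{Z^\beta}{\Gamma(2-\beta)}.
\]
By \eqref{eq:gauss}, $P_\tau1\le C_n|\Omega|(\lambda\tau)^{-n/2}$. This is at most $1/2$ for $\tau\ge\tau_\Omega/\lambda$, where $\tau_\Omega$ depends only on $\Omega$. Hence $k\ge(\lambda/\tau_\Omega)^\beta/(2\Gamma(1-\beta))$. Using \eqref{eq:moment} for $\tau\le1$ and the bound on $P_\tau1$ for $\tau>1$, we find
\[
|R|\lesssim\beta[f]_\gamma\Big(\int_0^1\tau^{\gamma/2-1-\beta}\diff\tau+\int_1^\infty\tau^{-n/2-1}\diff\tau\Big)\lesssim\frac{\beta[f]_\gamma}{\gamma-2\beta}.
\]
This proves (i).

By \eqref{eq:approx}, the contribution of $\tau\notin[\delta,1/\delta]$ to $K_t(B)$ tends to zero with $\delta$, uniformly on $Q$ and in $B$. The remaining part is equicontinuous by \eqref{eq:nash}. If $B_j\to B$ in $L^\infty$, then $L_{B_j}^{-1}\to L_B^{-1}$ in the operator norm of $L^2(\Omega)$, so the semigroups converge for each $\tau>0$. Dominated convergence and \eqref{eq:approx} complete the proof of (ii).

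The proof of (i) shows that $\int_0^\infty|f-P_\tau f|\tau^{-1-\beta}\diff\tau\lesssim d^{-1}$. By Hardy's inequality $K_t(B)\in H^{-1}(\Omega)$, so the problem in (iii) has a unique solution $u$. The same bound allows us to use Fubini's theorem when we test with an eigenfunction $\phi$, $L_B\phi=z\phi$. By \eqref{eq:subord} we get $z(u,\phi)_{L^2(\Omega)}=z^\beta(f,\phi)_{L^2(\Omega)}$, that is, $u=L_B^{-t}f$.
\end{proof}

For $\theta\in(0,1)$, let $\X_\theta$ be the space of $\kappa\in C(\Omega)$ such that $d^\theta\kappa$ tends to zero at $\partial\Omega$. It is a separable Banach space with the norm $\|\kappa\|_\theta=\sup d^\theta|\kappa|$. The next definition isolates what we need from $u$.

\begin{definition}[flexible function]
\label{def:flex}
Let $N\ge1$. A function $u\in H^1_0(\Omega)$ is $(\theta,N)$-flexible if the following hold.
\begin{enumerate}
\item[\rm(a)] There is a linear map $\T$ from $\X_\theta$ to the symmetric matrix fields in $L^\infty(\Omega)$, of norm at most $N$, such that $-\DIV((\T\kappa)\nabla u)=\kappa$, and $\T\kappa\ge0$ whenever $\kappa\ge0$.
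\item[\rm(b)] There is $B_1\in\M(1/N,N)$ such that $\kappa_1=-\DIV(B_1\nabla u)$ is continuous in $\Omega$ and $|\kappa_1|\le1$.
\end{enumerate}
\end{definition}

\begin{proposition}[existence of a medium]
\label{prop:fixed}
There are $\varepsilon,m,\lambda,\Lambda>0$, depending only on $\Omega$, $\theta$ and $N$, with the following property. Let $u$ be $(\theta,N)$-flexible, and assume that
\[
1/N\le f\le N,\qquad 0\le 2-2t<\min\{\theta,\gamma\},\qquad \eta_t(f)\le\varepsilon.
\]
Then $u=\Sm(t,B)$ for some $B\in\M(\lambda,\Lambda)$ that belongs to $mB_1+\T(\X_\theta)$.
\end{proposition}
\begin{proof}
For $m\in(0,1)$, to be chosen, consider the closed convex set and the map
\[
\mathcal K=\{\kappa\in\X_\theta:\ \kappa\ge m,\ \|\kappa\|_\theta\le1/m\},\qquad
B(\kappa)=mB_1+\T(\kappa-m\kappa_1).
\]
For $\kappa\in\mathcal K$ we have $-\DIV(B(\kappa)\nabla u)=\kappa$. Since $\kappa-m\kappa_1\ge0$, we also have $B(\kappa)\in\M(\lambda,\Lambda)$ with $\lambda=m/N$ and $\Lambda=C_0/m$, where $C_0\ge1$ depends only on $\Omega$ and $N$.

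Let $\Phi(\kappa)=K_t(B(\kappa))=fk+R$. As $2\beta<\theta<1$, Lemma~\ref{lem:K} shows that $\Phi(\kappa)\in\X_\theta$ and
\[
fk\ge c_1m^{1/2},\qquad \sup_\Omega d^\theta fk\le C_1\big(m^{-1}\log(e/m)\big)^{1/2},
\]
with $c_1,C_1$ depending only on $\Omega$ and $N$. We fix $m$ so small that
\[
c_1m^{1/2}\ge2m,\qquad C_1\big(m^{-1}\log(e/m)\big)^{1/2}+\|1\|_\theta\le1/m.
\]
This determines $\lambda$ and $\Lambda$, and ensures that $1\in\mathcal K$. We then take $\varepsilon=m/C'$, so that $|R|\le m$. With these choices $\Phi(\mathcal K)\subset\mathcal K$.

The set $\Phi(\mathcal K)$ is locally equicontinuous and satisfies $d^\theta|\Phi(\kappa)|\lesssim d^{\theta-2\beta}$. It is therefore relatively compact in $\X_\theta$. This compactness and Lemma~\ref{lem:K}(ii) imply that $\Phi$ is continuous in $\X_\theta$. Schauder's theorem provides a fixed point $\kappa$. For $B=B(\kappa)$ we have $-\DIV(B\nabla u)=K_t(B)$, and Lemma~\ref{lem:K}(iii) gives $u=\Sm(t,B)$.
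\end{proof}

\subsection{The transport equation}
To construct $\T$ we solve $-\DIV(\rho A\nabla u)=\kappa$ for a scalar $\rho$. For a smooth flux this is done by integrating along characteristics, as in \cite{Richter}.

\begin{lemma}[characteristics]
\label{lem:char}
Let $U\subset\R^n$ be open, $\sigma\in C^1(U;\R^n)$, and $\kappa_0=-\DIV\sigma$ with $\inf\kappa_0>0$. Assume that each compact subset of $U$ lies in a compact subset of $U$ that is invariant under the forward flow $X_\tau$ of $\sigma$. For $\kappa\in C(U)$ set
\[
T\kappa(x)=\int_0^\infty\kappa(X_\tau(x))j_\tau(x)\diff\tau,\qquad
j_\tau(x)=\exp\Big(-\int_0^\tau\kappa_0(X_\xi(x))\diff\xi\Big).
\]
Then $T\kappa\in C(U)$, $-\DIV((T\kappa)\sigma)=\kappa$ in $\mathcal D'(U)$, and $T\kappa_0=1$.
\end{lemma}
\begin{proof}
The integral converges locally uniformly, and $\kappa_0(X_\tau)j_\tau=-\partial_\tau j_\tau$. This gives the first and last claims. For $\rho=T\kappa$ and $h>0$ we have
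\[
\rho=\int_0^h\kappa(X_\tau)j_\tau\diff\tau+\rho(X_h)j_h.
\]
Multiply by $\phi(X_h)$, where $\phi\in C_0^\infty(U)$, and integrate. Since $j_h=\det DX_h$, a change of variables gives, for small $h$,
\[
\int_U\rho\,(\phi(X_h)-\phi)\diff x=\int_U\phi(X_h)\int_0^h\kappa(X_\tau)j_\tau\diff\tau\diff x.
\]
Dividing by $h$ and letting $h\downarrow0$, we obtain $\int_U\rho\,\sigma\cdot\nabla\phi=\int_U\kappa\phi$.
\end{proof}

We need no regularity of the medium in the interior, but we must control the flux at the boundary.

\begin{assumption}[boundary regularity]
\label{ass:reg}
$\partial\Omega$ is of class $C^2$, and $A\in\M$ is H\"older continuous on $\overline{\Omega_r}$ for some $r>0$.
\end{assumption}

\begin{lemma}[flexibility]
\label{lem:flex}
Let Assumption~\ref{ass:reg} hold, and let $\theta\in(0,1)$ and $M\ge1$. Suppose that $u\in H_0^1(\Omega)$ and that $\kappa_0=-\DIV(A\nabla u)$ satisfies $1/M\le\kappa_0\le Md^{-\theta}$. Then $u$ is $(\theta,N)$-flexible, with $N$ depending only on $\Omega$, $A$, $\theta$ and $M$. The fields $\T\kappa$ and $B_1$ are $A$ times scalar functions, which are continuous in $\Omega$ if $A\nabla u\in C^1(\Omega;\R^n)$.
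\end{lemma}
\begin{proof}
Set $\sigma=A\nabla u$. All constants below depend only on $\Omega$, $A$, $\theta$ and $M$.

\emph{Step 1: the flux is transversal to the boundary.} Extend $\kappa_0$ by zero. Since $\theta<1$, we have $\int_{D(x,r)}\kappa_0\lesssim r^{n-\theta}$ for all $x$ and $r$. The field
\[
V(x)=\frac1{|\mathbb S^{n-1}|}\int_{\R^n}\frac{x-y}{|x-y|^n}\,\kappa_0(y)\diff y
\]
satisfies $\DIV V=\kappa_0$. Summing over dyadic annuli shows that $V$ is bounded and that, with $h=|x-x'|$,
\[
|V(x)-V(x')|\lesssim\sum_{i\le0}(2^ih)^{1-\theta}+h\sum_{i>0}(2^ih)^{-\theta}\lesssim h^{1-\theta}.
\]
The $L^\infty$ bound and the boundary Schauder estimate for $-\DIV(A\nabla u)=\DIV V$ \cite[Theorem 8.16 and Corollary 8.36]{GT} now bound $\nabla u$ in a H\"older norm on a closed strip along $\partial\Omega$.

By comparison, $u\ge M^{-1}L_A^{-1}1$. The inner normal derivative of $L_A^{-1}1$ is continuous and positive on $\partial\Omega$, because Hopf's lemma holds for divergence form operators with H\"older coefficients \cite{AN}. On $\partial\Omega$ we therefore have $\nabla u=|\nabla u|\nabla d$ and $\sigma\cdot\nabla d\gtrsim|\nabla u|\gtrsim1$. Consequently there are $c_0,\delta>0$ such that $d$ is $C^1$ on $\Omega_{2\delta}$ and
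\begin{equation}
\label{eq:trans}
\sigma(y)\cdot\nabla d(x)\ge c_0\qquad\text{if } x,y\in\Omega,\ d(x)\le\delta,\ |x-y|\le\delta.
\end{equation}

\emph{Step 2: regularization.} For $0<\epsilon<\delta/2$, let $\sigma_\epsilon$ be the mollification of $\sigma$ at scale $\epsilon$, considered on $U_\epsilon=\{x\in\Omega:d(x)>2\epsilon\}$. Then $1/M\le-\DIV\sigma_\epsilon\le2Md^{-\theta}$. By \eqref{eq:trans}, its flow satisfies
\[
d(X_\tau(x))\ge\min\{d(x)+c_0\tau,\delta\}.
\]
Hence Lemma~\ref{lem:char} applies and yields a positive linear operator $T_\epsilon$. Along the flow we have $d^{-\theta}\le W(\tau):=\min\{c_0\tau,\delta\}^{-\theta}$, so that
\[
|T_\epsilon\kappa|\le\|\kappa\|_\theta\int_0^\infty W(\tau)e^{-\tau/M}\diff\tau,\qquad
T_\epsilon1\ge\int_0^\infty\exp\Big(-2M\int_0^\tau W\Big)\diff\tau.
\]
Because $\theta<1$, both integrals are finite and positive. They do not depend on $\epsilon$.

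\emph{Step 3: passage to the limit.} Extend $T_\epsilon\kappa$ by zero. As $\X_\theta$ is separable, there is a sequence $\epsilon\to0$ along which $T_\epsilon\kappa$ has a weak-$*$ limit $T\kappa$ in $L^\infty(\Omega)$ for every $\kappa\in\X_\theta$. The operator $T$ is linear and positive, and inherits the bounds of Step 2. Since $\sigma_\epsilon\to\sigma$ in $L^1_{\rm loc}(\Omega)$, we have $-\DIV((T\kappa)\sigma)=\kappa$. We take $\T\kappa=(T\kappa)A$ and $B_1=(T1)A$. If $\sigma$ is $C^1$, Step 2 applies directly with $\epsilon=0$, and $T\kappa$ is continuous.
\end{proof}

\subsection{Nonuniqueness}
We can now prove our main result. Its smallness condition is void when the source is constant.

\begin{theorem}[change of order]
\label{thm:change}
Let Assumption~\ref{ass:reg} hold, and let $s_0\in(1/2,1)$ and $F\ge1$. There are $\varepsilon,\mu>0$, depending only on $\Omega$, $A$, $s_0$ and $F$, with the following property. Let $\gamma\in(0,1]$, $f\in C^{0,\gamma}(\bar\Omega)$ and $s,t\in[s_0,1]$ satisfy
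\[
1/F\le f\le F,\qquad s,t>1-\gamma/2,\qquad \eta_s(f),\eta_t(f)\le\varepsilon.
\]
Then there is a measurable function $\rho$, with $\mu\le\rho\le1/\mu$, such that
\[
\Sm(t,\rho A)=\Sm(s,A).
\]
If $f$ is constant and $A$ is $C^\infty$ in $\Omega$, then $\rho$ can be taken continuous in $\Omega$.
\end{theorem}
\begin{proof}
Let $\theta=3/2-s_0$, so that $2-2s_0<\theta<1$, and let $u=\Sm(s,A)$. By Lemma~\ref{lem:K}, $-\DIV(A\nabla u)=K_s(A)$ and, if $\varepsilon$ is small, $1/M\le K_s(A)\le Md^{-\theta}$ with $M$ depending only on $\Omega$, $A$ and $F$. By Lemma~\ref{lem:flex}, $u$ is $(\theta,N)$-flexible, and we may assume that $N\ge F$. After reducing $\varepsilon$, Proposition~\ref{prop:fixed} provides the medium. It has the form $\rho A$, and its ellipticity bounds give those of $\rho$.

Suppose that $f$ is constant and $A$ is smooth. The function $P_\tau1$, extended by $1$ to $\tau\le0$, solves the heat equation in $\Omega\times\R$. By interior estimates and \eqref{eq:nash}, its spatial derivatives are locally $O(e^{-c\tau})$ for $\tau>0$. Thus $u\in C^\infty(\Omega)$ by \eqref{eq:subord}, and the last claim follows from Lemma~\ref{lem:flex}.
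\end{proof}

\begin{corollary}[sources that fail]
\label{cor:sources}
Let Assumption~\ref{ass:reg} hold and $\gamma\in(0,1]$. We have $[s_0,1]\subset\Sigma_f(s,A)$ for all $s\in[s_0,1]$ in each of the following cases:
\begin{enumerate}
\item[\rm(i)] $s_0\in(1-\gamma/2,1)$ is given and $f$ is close enough to $1$ in $C^{0,\gamma}(\bar\Omega)$;
\item[\rm(ii)] $f\in C^{0,\gamma}(\bar\Omega)$ with $\min f>0$ is given and $s_0$ is close enough to $1$.
\end{enumerate}
\end{corollary}
\begin{proof}
The quantity $\eta_t(f)$ is nonincreasing in $t$, and tends to zero as $[f]_\gamma\to0$ or $t\uparrow1$. For (i), apply Theorem~\ref{thm:change} with $F=2$. For (ii), use the value of $\varepsilon$ that the theorem assigns to the interval $[3/4,1]$.
\end{proof}

For the optimization problem, the conclusion extends to arbitrary observations.

\begin{corollary}[optimization over order and medium]
\label{cor:opt}
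Let $\partial\Omega$ be $C^2$, $f=1$, $1/2\le a<b\le1$ and $u_d\in L^2(\Omega)$. Then there is a constant $c\ge0$ such that
\[
\inf_{A\in\M}J(s,\Sm(s,A))=c+\varphi(s)\qquad\text{for all } s\in(a,b).
\]
\end{corollary}
\begin{proof}
Each $A\in\M(\lambda,\Lambda)$ is the a.e.\ limit of media $A_j\in\M(\lambda,\Lambda)$ that are smooth on $\bar\Omega$. Then $L_{A_j}^{-1}\to L_A^{-1}$ strongly in $L^2(\Omega)$, and hence $\Sm(s,A_j)\to\Sm(s,A)$. By Theorem~\ref{thm:change}, $\Sm(s,A_j)\in\Sm(t,\M)$ for all $s,t\in(1/2,1]$. Thus the closure of $\Sm(s,\M)$ in $L^2(\Omega)$ is the same for all such $s$, and so is its distance to $u_d$.
\end{proof}

\section{Orders that can be identified}
\label{sec:id}

From now on $\Omega$ is only Lipschitz and $A\in\M(\lambda,\Lambda)$ is only measurable. We look for features of the state that no medium can alter.

\subsection{The boundary layer}
For regular coefficients and domains, states behave at the boundary like $d^{2s}$, $d|\log d|$ or $d$, according to the position of $s$ relative to $1/2$; see \cite{CS}. For measurable coefficients this need not hold pointwise, but it remains true on average.

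\begin{theorem}[mass near the boundary]
\label{thm:layer}
Let $f\in L^\infty(\Omega)$ have a positive lower bound, and let $u=\Sm(s,A)$. As $r\downarrow0$,
\[
\int_{\Omega_r}u\diff x\approx
\begin{cases}
r^{1+2s}, & 0<s<1/2,\\
r^2|\log r|, & s=1/2,\\
r^2, & 1/2<s\le1,
\end{cases}
\]
with constants independent of $r$. In particular, $\Sigma_f(s,A)=\{s\}$ if $s\le1/2$, and $\Sigma_f(s,A)\subset(1/2,1]$ if $s>1/2$.
\end{theorem}
\begin{proof}
Since $L_A^{-s}$ preserves positivity, we may take $f=1$. Let $\chi$ be the indicator function of $\Omega_r$ and $w=L_A^{-1}\chi=\int_0^\infty P_\tau\chi\diff\tau$. We claim that
\begin{equation}
\label{eq:w}
0\le w\lesssim r^2\ \text{ in }\Omega,\qquad w\gtrsim r^2\ \text{ in }\Omega\setminus\Omega_{r/2}.
\end{equation}
Indeed, $w\le r^2+P_{r^2}w$. By \eqref{eq:loss}, $w\le r^2+(1-c)\max w$ where $d\le r$. As $L_Aw=0$ where $d>r$, the maximum principle gives $\max w\le r^2/c$. If $d(x)=r/2$, then $D(x,r/2)\subset\Omega_r$ and Lemma~\ref{lem:moments} yields $P_\tau\chi(x)\ge1-C\tau/r^2$. Hence $w(x)\gtrsim r^2$. Since $w$ is a supersolution, \eqref{eq:w} follows.

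For $s=1$ we conclude from $\int_{\Omega_r}u=\int_\Omega w$. For $s<1$, set
\[
G(\tau)=\int_0^\tau\!\!\int_{\Omega_r}P_\xi1\diff x\diff\xi=\int_\Omega(1-P_\tau1)\,w\diff x.
\]
An integration by parts in \eqref{eq:subord} gives
\[
\int_{\Omega_r}u\diff x=\frac{1-s}{\Gamma(s)}\int_0^\infty\tau^{s-2}G(\tau)\diff\tau.
\]
The first expression for $G$ shows that $G(\tau)\lesssim r\tau$. The second, with \eqref{eq:exit} and \eqref{eq:w}, shows that
\[
G(\tau)\lesssim r^2\int_\Omega\min\{1,\tau d^{-2}\}\diff x\lesssim r^2\min\{1,\sqrt\tau\}.
\]
By \eqref{eq:loss} and \eqref{eq:w}, $G(\tau)\gtrsim r^2|\Omega_{\sqrt\tau}\setminus\Omega_{r/2}|\gtrsim r^2\sqrt\tau$ for $Cr^2\le\tau\le1$, if $C$ is large. Together these bounds give $\int_{\Omega_r}u\approx r^2\int_{r^2}^1\tau^{s-3/2}\diff\tau$, which is the assertion.
\end{proof}

Theorems~\ref{thm:change} and \ref{thm:layer} together prove \eqref{eq:dichotomy}.

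\subsection{Rough sources}
To go beyond $s=1/2$ we use sources that oscillate everywhere. Let $\gamma\in[0,1)$ and $f\in C^{0,\gamma}(\bar\Omega)$. For a ball $D\subset\Omega$ of radius $h$, let $\Psi(D)$ be the set of $\psi\in C_0^\infty(D)$ with $\int\psi=0$ and $|\nabla\psi|\le h^{-n-1}$. Such functions satisfy $|\psi|\le h^{-n}$. For small $h$ define
\[
\omega_f(h)=\inf_D\ \sup_{\psi\in\Psi(D)}\int_D f\psi\diff x,
\]
where $D$ ranges over the balls of radius $h$ in $\Omega$. Note that $\omega_f(h)\lesssim h^\gamma$.

\begin{definition}[rough source]
A source $f\in C^{0,\gamma}(\bar\Omega)$ is $\gamma$-rough if $\limsup_{h\downarrow0}h^{-\gamma'}\omega_f(h)=\infty$ for every $\gamma'>\gamma$.
\end{definition}

Explicit examples appear in section~\ref{sec:ex}. A Baire argument of a familiar kind, see for instance \cite{Jaffard}, shows that roughness is typical.

\begin{proposition}[genericity]
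\label{prop:generic}
The $\gamma$-rough sources form a residual subset of $C^{0,\gamma}(\bar\Omega)$.
\end{proposition}
\begin{proof}
Let $O_j$ be the set of $f$ such that $\omega_f(h)>h^{\gamma+1/j}$ for some $h<1/j$. These sets are open and their intersection consists of $\gamma$-rough sources, so it suffices to show that they are dense. Fix a nonzero $\psi_0\in C_0^\infty((0,1)^n)$ with mean zero. Tile $\R^n$ by cubes $Q$ of diameter $h$, and let $\psi_Q$ be $\psi_0$ transplanted to $Q$ with the same amplitude. Given $f$ and $\delta>0$, put
\[
f_h=f+\delta h^\gamma\sum_{Q\subset\Omega}\pm\psi_Q,
\]
with each sign chosen so that $\pm\int f\psi_Q\ge0$. Then $\|f_h-f\|_{C^{0,\gamma}(\bar\Omega)}\lesssim\delta$. Every ball of radius $h$ contains the interior of one of the cubes, so $\omega_{f_h}(h)\gtrsim\delta h^\gamma$. Hence $f_h\in O_j$ for small $h$.
\end{proof}

At most points, the regularity of $u=\Sm(s,A)$ may be limited by that of the medium. At an extremum, Harnack's inequality removes this limitation, as it does at free boundary points of the obstacle problem \cite{Caffarelli}. In the next two lemmas, constants depend only on $\Omega$, $\lambda$, $\Lambda$, $\gamma$, $\|f\|_{C^{0,\gamma}(\bar\Omega)}$ and positive lower bounds for $s$, $d(x_0)$ and, where it appears, $2-\alpha$.

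\begin{lemma}[flatness at an extremum]
\label{lem:flat}
Let $|u|$ attain its maximum at $x_0\in\Omega$. If $0<\alpha<2$ and $\alpha\le2s+\gamma$, then
\[
|u(x)-u(x_0)|\lesssim|x-x_0|^\alpha\qquad\text{for all } x\in\bar\Omega.
\]
\end{lemma}
\begin{proof}
We first show that
\begin{equation}
\label{eq:time}
|u-P_\tau u|\lesssim\tau^{\alpha/2}\quad\text{in } D(x_0,d(x_0)/2),\qquad 0<\tau\le1.
\end{equation}
By \eqref{eq:subord},
\[
u-P_\tau u=\frac{\tau^s}{\Gamma(s)}\int_0^\infty e_s(\xi)P_{\tau\xi}f\diff\xi,\qquad
e_s(\xi)=\xi^{s-1}-(\xi-1)^{s-1}\mathbf 1_{\{\xi>1\}}.
\]
Since $\int|e_s|\le2/s$, this gives \eqref{eq:time} if $\alpha\le2s$. Otherwise $s<1$ and $\int e_s=0$, so we may replace $P_{\tau\xi}f$ by $P_{\tau\xi}f-f$. By \eqref{eq:approx}, this difference is $O((\tau\xi)^{\alpha/2-s})$. As $|e_s(\xi)|\lesssim\xi^{s-2}$ for $\xi\ge2$ and $\alpha<2$, we again obtain \eqref{eq:time}.

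Changing the sign of $f$ if necessary, we assume that $u\le u(x_0)$. Let $8r\le\min\{1,d(x_0)\}$ and $v=r^{-2}\int_0^{r^2}P_\tau u\diff\tau$, so that $L_Av=r^{-2}(u-P_{r^2}u)$. By \eqref{eq:time} there is $E\lesssim r^\alpha$ such that $|u-v|\le E$ and $r^2|L_Av|\le E$ in $D(x_0,4r)$. In this ball $w=u(x_0)+E-v$ satisfies $w\ge u(x_0)-u\ge0$, and $w(x_0)\le2E$. Harnack's inequality with a right hand side \cite[Theorems 8.17 and 8.18]{GT} gives
\[
\sup_{D(x_0,r)}(u(x_0)-u)\le\sup_{D(x_0,r)}w\lesssim w(x_0)+r^2\|L_Av\|_{L^\infty(D(x_0,4r))}\lesssim r^\alpha.
\]
For the remaining distances the claim follows from the boundedness of $u$.
\end{proof}

Conversely, if the state is too flat at one point, then the source cannot oscillate everywhere near that point.

\begin{lemma}[flatness limits oscillation]
\label{lem:converse}
Let $s<1$, $x_0\in\Omega$ and $2r\le\min\{1,d(x_0)\}$. Assume that
\begin{equation}
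\label{eq:hyp}
|u(y)-u(x_0)|\le E\,(1+r^{-2}|y-x_0|^2)\qquad\text{for all } y\in\bar\Omega.
\end{equation}
Then, for every $\epsilon\in(0,1/4)$,
\[
\omega_f(\epsilon r)\lesssim\epsilon r^\gamma+\epsilon^{-7}r^{-2s}E.
\]
\end{lemma}
\begin{proof}
Set $h=\epsilon r$ and $\tau_0=(\epsilon h)^2$. Fix a nonnegative $\chi\in C_0^\infty(0,1)$ with integral one, and denote Laplace transforms by a hat. We shall compare $f$ with
\[
g=\int_0^1\chi(\xi)P_{\tau_0\xi}f\diff\xi=\hat\chi(\tau_0L_A)f.
\]

\emph{Step 1: a bound for $L_Ag$.} Taking $y\in\partial\Omega$ nearest to $x_0$ in \eqref{eq:hyp} gives $|u(x_0)|\le2E\,d(x_0)^2/r^2$. For $x\in D(x_0,r)$ and $\tau>0$, Lemma~\ref{lem:moments} then yields
\begin{equation}
\label{eq:Pu}
\begin{aligned}
|P_\tau u(x)-u(x_0)|&\le\int_\Omega p_\tau(x,y)|u(y)-u(x_0)|\diff y+|u(x_0)|(1-P_\tau1(x))\\
&\lesssim E(1+\tau/r^2).
\end{aligned}
\end{equation}
Let $\ell(\xi)=\Gamma(1-s)^{-1}\int_0^\xi(\xi-\zeta)^{-s}\chi''(\zeta)\diff\zeta$, so that $\hat\ell(z)=z^{1+s}\hat\chi(z)$. This function is bounded on $[0,2]$, and two integrations by parts show that $|\ell(\xi)|\lesssim\xi^{-2-s}$ for $\xi\ge2$. Moreover $\int\ell=\hat\ell(0)=0$. Since $f=L_A^su$,
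\[
L_Ag=\tau_0^{-1-s}\hat\ell(\tau_0L_A)u=\tau_0^{-1-s}\int_0^\infty\ell(\xi)\big(P_{\tau_0\xi}u-u(x_0)\big)\diff\xi.
\]
As $\tau_0\le r^2$, estimate \eqref{eq:Pu} gives $|L_Ag|\lesssim\tau_0^{-1-s}E$ in $D(x_0,r)$.

\emph{Step 2: choice of a ball.} By \eqref{eq:approx}, $|g-f(x_0)|\lesssim r^\gamma$ in $D(x_0,r)$. Caccioppoli's inequality gives
\[
\Big(r^{-n}\int_{D(x_0,r/2)}|\nabla g|^2\diff x\Big)^{1/2}\lesssim Y:=r^{\gamma-1}+r\tau_0^{-1-s}E.
\]
The ball $D(x_0,r/2)$ contains at least $c\epsilon^{-n}$ disjoint balls of radius $h$. On one of them, say $D$, the mean of $|\nabla g|^2$ is $O(Y^2)$. By Poincar\'e's inequality, for every $\psi\in\Psi(D)$,
\begin{equation}
\label{eq:low}
\Big|\int_D g\psi\diff x\Big|\lesssim hY=\epsilon r^\gamma+\epsilon^{-3-4s}r^{-2s}E.
\end{equation}

\emph{Step 3: the remainder.} By the symmetry of $p_\tau$,
\begin{multline*}
\int_\Omega(f-P_\tau f)\psi\diff x=\int_\Omega f\psi\,(1-P_\tau1)\diff x\\
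+\frac12\int_\Omega\int_\Omega p_\tau(x,y)(f(x)-f(y))(\psi(x)-\psi(y))\diff y\diff x.
\end{multline*}
The last integrand vanishes unless $x$ or $y$ lies in $D$. For $\tau\le\tau_0$, Lemma~\ref{lem:moments} therefore bounds the right hand side by a multiple of $\tau+h^{-1}\tau^{(1+\gamma)/2}\lesssim\epsilon r^\gamma$. Averaging in $\tau$ gives $|\int(f-g)\psi|\lesssim\epsilon r^\gamma$. Together with \eqref{eq:low}, this proves the lemma.
\end{proof}

\begin{theorem}[a formula for the order]
\label{thm:peak}
Let $\gamma\in[0,1)$, let $f$ be $\gamma$-rough, and let $u=\Sm(s,A)$ with $s\in(0,1]$ and $A\in\M$. At any point $x_0$ where $|u|$ is largest,
\[
\sup\Big\{\alpha\in[0,2]:\ \sup_{x\ne x_0}\frac{|u(x)-u(x_0)|}{|x-x_0|^\alpha}<\infty\Big\}=\min\{2,2s+\gamma\}.
\]
Consequently $\Sigma_f(s,A)=\{s\}$ if $s<1-\gamma/2$. If $\gamma=0$, this holds for all $s\in(0,1]$.
\end{theorem}
\begin{proof}
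Since $u\not\equiv0$ is continuous and vanishes on $\partial\Omega$, we have $x_0\in\Omega$. Lemma~\ref{lem:flat} gives the inequality $\ge$. Suppose that $|u(x)-u(x_0)|\le C|x-x_0|^\alpha$ with $2s+\gamma<\alpha\le2$. Then $s<1$, and \eqref{eq:hyp} holds for all $r$ with $E=Cr^\alpha$. Let $\zeta=(\alpha-2s-\gamma)/8$ and $\epsilon=r^\zeta$. Lemma~\ref{lem:converse} gives $\omega_f(r^{1+\zeta})\lesssim r^{\gamma+\zeta}$ for all small $r$. Since $(\gamma+\zeta)/(1+\zeta)>\gamma$, this contradicts roughness. The last assertions follow because the left hand side of the formula depends only on $u$.
\end{proof}

Under a uniform lower bound on $\omega_f$, the same lemmas give stability in the norm that appears in \eqref{eq:J}.

\begin{theorem}[stability]
\label{thm:stab}
Let $\gamma\in(0,1)$, and let $f\in C^{0,\gamma}(\bar\Omega)$ satisfy $\omega_f(h)\gtrsim h^\gamma$ for small $h$. Let $s,t\in[s_0,s_1]\subset(0,1-\gamma/2)$, $A,B\in\M(\lambda,\Lambda)$ and $0<\delta\le1/2$. If $\|\Sm(s,A)-\Sm(t,B)\|_{L^2(\Omega)}\le\delta$, then
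\[
|s-t|\lesssim|\log\delta|^{-1},
\]
with a constant that depends only on $\Omega$, $f$, $\gamma$, $s_0$, $s_1$, $\lambda$ and $\Lambda$.
\end{theorem}
\begin{proof}
We may assume that $s\le t$ and that $\delta$ is small. The states $u=\Sm(s,A)$ and $v=\Sm(t,B)$ are bounded in some $C^{0,\nu}(\bar\Omega)$. By interpolation there is $\nu'>0$ such that $\|u-v\|_{L^\infty(\Omega)}\lesssim r^2$, where $r=\delta^{\nu'}$. Next,
\[
(v,f)_{L^2(\Omega)}\gtrsim(L_B^{-1}f,f)_{L^2(\Omega)}\ge\Lambda^{-1}(L_I^{-1}f,f)_{L^2(\Omega)}>0,
\]
so $\max|v|\gtrsim1$. By the H\"older bound, a point $x_0$ where $|v|$ is largest satisfies $d(x_0)\gtrsim1$. Lemma~\ref{lem:flat}, applied to $v$, gives $|u(y)-u(x_0)|\lesssim r^2+|y-x_0|^{2t+\gamma}$. Thus $u$ satisfies \eqref{eq:hyp} with $E\lesssim r^{2t+\gamma}$, and Lemma~\ref{lem:converse} yields
\[
\epsilon^\gamma\lesssim\epsilon+\epsilon^{-7}r^{2(t-s)}.
\]
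Since $\gamma<1$, a small fixed $\epsilon$ absorbs the first term on the right. We obtain $r^{2(t-s)}\gtrsim1$, that is, $(t-s)|\log\delta|\lesssim1$.
\end{proof}

\section{Examples}
\label{sec:ex}

We close with explicit sources that identify the order, and with the effect of corners.

\subsection{Example 1: lacunary sources}
Let
\[
f(x)=\sum_{j\ge1}b_j\cos(2^jx_1),\qquad b_j=2^{-j\gamma}\ \text{ if } 0<\gamma<1,\qquad b_j=j^{-2}\ \text{ if }\gamma=0.
\]
Then $f\in C^{0,\gamma}(\bar\Omega)$. One may add a constant to make $f$ positive, since this does not change $\omega_f$.

Fix $\chi\in C_0^\infty(D(0,1))$ with integral one, and a large number $M$. Given a small ball $D=D(z,h)$, choose $k$ with $M\le2^kh<2M$ and set
\[
\chi_D(x)=h^{-n}\chi((x-z)/h),\qquad \psi=2^{-k}\partial_1\big(\chi_D\sin(2^kx_1)\big).
\]
Then $\int\psi=0$ and $|\nabla\psi|\lesssim Mh^{-n-1}$. The decay of the Fourier transform of $\chi$ gives
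\[
\int\chi_D\sin(2^jx_1)\sin(2^kx_1)\diff x=\tfrac12\delta_{jk}+O\big((2^{\max\{j,k\}}h)^{-2}\big).
\]
Integrating by parts in each term, we find
\[
\int f\psi\diff x\ge\frac{b_k}2-\frac C{M^2}\sum_{j\ge1}2^{-|j-k|}b_j\ge\frac{b_k}4
\]
once $M$ is large enough. Thus $\omega_f(h)\gtrsim h^\gamma$ if $\gamma>0$, and Theorems~\ref{thm:peak} and \ref{thm:stab} both apply. If $\gamma=0$, then $\omega_f(h)\gtrsim|\log h|^{-2}$. Hence the single source $\sum_j j^{-2}\cos(2^jx_1)$ identifies every order in $(0,1]$, in every medium and on every bounded Lipschitz domain.

\subsection{Example 2: the unit square}
A right angle excludes the orders below the true one, and no others.

\begin{proposition}[compatible orders on the square]
Let $\Omega=(0,1)^2$, $f=1$ and $1/2<s<1$. Then $\Sigma_1(s,I)=[s,1]$.
\end{proposition}
\begin{proof}
We have $P_\tau1(x)=H(\tau,x_1)H(\tau,x_2)$, where $H$ solves the Dirichlet heat equation on $(0,1)$ with initial datum $1$. The function $H(\tau,\cdot)$ is strictly concave and symmetric about $1/2$. By reflection,
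\[
\partial_\xi H(\tau,\xi)=(\pi\tau)^{-1/2}\sum_{j\in\mathbb Z}(-1)^je^{-(\xi-j)^2/(4\tau)}.
\]
This formula, and the Fourier series for $\tau\ge1$, give for $0\le\xi<1/2$
\begin{equation}
\label{eq:H}
0<\partial_\xi H\lesssim\tau^{-1/2}e^{-\tau},\qquad H\lesssim\min\{1,\xi\tau^{-1/2}\}.
\end{equation}
If $\tau$ is small and $\xi\le\sqrt\tau$, then also $\partial_\xi H\gtrsim\tau^{-1/2}$ and $H\gtrsim\xi\tau^{-1/2}$. By \eqref{eq:subord} and \eqref{eq:H}, the state $u=\Sm(s,I)$ belongs to $C^1(\bar\Omega)$. It is smooth in $\Omega$, as in the proof of Theorem~\ref{thm:change}.

\emph{Step 1: lower orders are excluded.} By \eqref{eq:H},
\[
u(\xi,\xi)\lesssim\int_0^\infty\tau^{s-1}\min\{1,\xi^2/\tau\}\diff\tau\lesssim\xi^{2s}.
\]
For any $B\in\M$, on the other hand, \eqref{eq:subord} and \eqref{eq:exit} give $\Sm(t,B)\gtrsim d^{2t}$. Hence $u=\Sm(t,B)$ forces $t\ge s$.

By Proposition~\ref{prop:fixed}, every $t\in(s,1]$ is attained if $u$ is $(\theta,N)$-flexible for $\theta=2-2s$ and some $N$. We now check the two conditions of Definition~\ref{def:flex}.

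\emph{Step 2: condition} (a). By Lemma~\ref{lem:K}(iii) and \eqref{eq:loss}, $\kappa_0=-\Delta u=K_s(I)\gtrsim d^{-\theta}$. The forward flow of $\nabla u$ preserves the compact sets $\{u\ge c\}$, $c>0$, which exhaust $\Omega$. So Lemma~\ref{lem:char} applies with $U=\Omega$. As $T$ is positive and $T\kappa_0=1$, we have $|T\kappa|\le\sup|\kappa|/\kappa_0\lesssim\|\kappa\|_\theta$. We take $\T\kappa=(T\kappa)I$.

\emph{Step 3: condition} (b). Let $q(\xi)=(\xi(1-\xi))^{2s-1}$ and
\[
\sigma=\tfrac14\big((1-2x_1)q(x_2),\ (1-2x_2)q(x_1)\big).
\]
Then $-\DIV\sigma=(q(x_1)+q(x_2))/2$ is continuous and lies in $[0,1]$. We claim that
\begin{equation}
\label{eq:angle}
\sigma\cdot\nabla u\gtrsim|\sigma|^2+|\nabla u|^2\quad\text{in }\Omega.
\end{equation}
By symmetry it suffices to consider the triangle $0\le x_1\le x_2\le1/2$, where both fields have nonnegative components. There \eqref{eq:H} gives
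\[
\partial_1u\lesssim\int_0^\infty\tau^{s-3/2}\min\{1,x_2\tau^{-1/2}\}\diff\tau\lesssim x_2^{2s-1},
\]
and likewise $\partial_2u\lesssim x_1^{2s-1}\le x_2^{2s-1}$. Near the origin, the range $x_2^2<\tau<2x_2^2$ alone gives $\partial_1u\gtrsim x_2^{2s-1}$. The components of $\sigma$ obey the same bounds, so \eqref{eq:angle} holds near the origin. At the center of the square both fields vanish, and their Jacobians are negative multiples of $I$; for $\nabla u$ this follows from symmetry and $\kappa_0>0$. Hence \eqref{eq:angle} holds near the center. On the rest of the closed triangle the first components of both fields are continuous and positive, and compactness proves the claim.

Away from the center, define
\[
B_1=\frac{\sigma\otimes\sigma}{\sigma\cdot\nabla u}+I-\frac{\nabla u\otimes\nabla u}{|\nabla u|^2}.
\]
This matrix is symmetric and nonnegative, and $B_1\nabla u=\sigma$. By \eqref{eq:angle} it is bounded, and $\det B_1=\sigma\cdot\nabla u/|\nabla u|^2\gtrsim1$. Thus $B_1\in\M$, and (b) holds.
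\end{proof}

\begin{thebibliography}{99}

\bibitem{AOS}
H.~Antil, E.~Ot\'arola and A.~J. Salgado, \emph{Optimization with respect to order in a fractional diffusion model: analysis, approximation and algorithmic aspects}, J. Sci. Comput., 77 (2018), pp.~204--224; arXiv:1612.08982.

\bibitem{AN}
D.~E. Apushkinskaya and A.~I. Nazarov, \emph{On the boundary point principle for divergence-type equations}, Rend. Lincei Mat. Appl., 30 (2019), pp.~677--699.

\bibitem{Aronson}
D.~G. Aronson, \emph{Bounds for the fundamental solution of a parabolic equation}, Bull. Amer. Math. Soc., 73 (1967), pp.~890--896.

\bibitem{BCDPW}
A.~Bonito, A.~Cohen, R.~DeVore, G.~Petrova and G.~Welper, \emph{Diffusion coefficients estimation for elliptic partial differential equations}, SIAM J. Math. Anal., 49 (2017), pp.~1570--1592.

\bibitem{Caffarelli}
L.~A. Caffarelli, \emph{The obstacle problem revisited}, J. Fourier Anal. Appl., 4 (1998), pp.~383--402.

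\bibitem{CS}
L.~A. Caffarelli and P.~R. Stinga, \emph{Fractional elliptic equations, Caccioppoli estimates and regularity}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 33 (2016), pp.~767--807.

\bibitem{Davies}
E.~B. Davies, \emph{Heat Kernels and Spectral Theory}, Cambridge University Press, 1989.

\bibitem{GS}
N.~Garc\'ia Trillos and D.~Sanz-Alonso, \emph{The Bayesian formulation and well-posedness of fractional elliptic inverse problems}, Inverse Problems, 33 (2017), 065006; arXiv:1611.05475.

\bibitem{GT}
D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{Jaffard}
S.~Jaffard, \emph{On the Frisch--Parisi conjecture}, J. Math. Pures Appl., 79 (2000), pp.~525--552.

\bibitem{JK}
B.~Jin and Y.~Kian, \emph{Recovering multiple fractional orders in time-fractional diffusion in an unknown medium}, Proc. R. Soc. A, 477 (2021), 20210468.

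\bibitem{LSU}
O.~A. Ladyzhenskaya, V.~A. Solonnikov and N.~N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, American Mathematical Society, 1968.

\bibitem{LL}
Y.-H. Lin and H.~Liu, \emph{Sharp entanglement and decay thresholds for fractional elliptic operators}, arXiv:2611.34585, 2026.

\bibitem{Richter}
G.~R. Richter, \emph{An inverse problem for the steady state diffusion equation}, SIAM J. Appl. Math., 41 (1981), pp.~210--221.

\bibitem{SV}
J.~Sprekels and E.~Valdinoci, \emph{A new type of identification problems: optimizing the fractional order in a nonlocal evolution equation}, SIAM J. Control Optim., 55 (2017), pp.~70--93.

\bibitem{TK}
P.~Thanasutives and Y.~Kawahara, \emph{Robust data-driven discovery of fractional differential equations via weak formulations and Pareto-based subset selection}, arXiv:2608.12879, 2026.

\bibitem{Y1}
M.~Yamamoto, \emph{Uniqueness in determining the orders of time and spatial fractional derivatives}, arXiv:2006.15046, 2020.

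\bibitem{Y2}
M.~Yamamoto, \emph{Uniqueness for inverse problem of determining fractional orders for time-fractional advection-diffusion equations}, arXiv:2103.15166, 2021.

\end{thebibliography}
\end{document}
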